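# The maximal number of complementarity eigenvalues of generic tensor pairs is smallest for the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper counts the complementarity eigenvalues of pairs of real tensors of order $m\ge2$ over a proper cone in $\mathbb R^{n+1}$. For the second-order cone, we prove that the largest number of eigenvalues of a regular pair is exactly
$$E=(n+1)(m-1)^n+2\sum_{k=1}^n k(m-1)^{k-1}.$$
Here regular means having finitely many complex eigenpairs, which holds for almost every pair. Over every proper cone that is not linearly isomorphic to the second-order cone, a set of pairs of positive measure has more than $E$ eigenvalues. For regular pairs whose second tensor is strictly positive on the second-order cone, the maximum is the largest odd number not exceeding $E$. For odd $m$, the value $E$ is attained by symmetric tensors.

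**Keywords** Second-order cone · Tensor eigenvalue complementarity · Real eigenvalues · Characterization of ellipsoids

**Mathematics Subject Classification** 15A18 · 15A69 · 52A20 · 90C33

## 1 Introduction

Let $m\ge2$ and $n\ge1$. For a real tensor $\mathcal A$ of order $m$ and dimension $n+1$, we write $\mathcal Ax^m$ for its full contraction with $x\in\mathbb R^{n+1}$, and $\mathcal Ax^{m-1}$ for the vector obtained by contracting the last $m-1$ indices. Let $K\subset\mathbb R^{n+1}$ be a *proper* cone, that is, a closed, convex and pointed cone with nonempty interior. An *eigenpair* of $(\mathcal A,\mathcal B)$ over $K$ consists of $\lambda\in\mathbb R$ and $x\ne0$ such that
$$K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in K^*, \tag{1.1}$$
where $K^*$ is the dual cone. Positive multiples of $x$ are identified. The main case is the second-order cone
$$\mathcal L=\{x=(z,t)\in\mathbb R^n\times\mathbb R:\ \|z\|_2\le t\}.$$
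Its images under invertible linear maps are called *ellipsoidal*. The tensor $\mathcal B$ is *strictly SOC-positive* if $\mathcal Bx^m>0$ on $\mathcal L\setminus\{0\}$.

Special pairs may have infinitely many eigenvalues. We therefore define the *capacity* $\kappa_m(K)$ as the least $k\le\infty$ such that almost every pair has at most $k$ eigenvalues over $K$.

For matrices, the number of cone-constrained eigenvalues was studied in [2,17]. For tensors over the orthant, the bound $(n+1)m^n$ for generic pairs appears in [9,14]. The second-order cone problem was studied by Hou, Ling and He [12]. Cheng, Zhang and Ni [5] compute its eigenvalues one after another by semidefinite relaxations. Under a regularity assumption, they bound the number of eigenvalues by $(n+1)(m^n+(m-1)^n)$. To our knowledge, neither the true maximum nor its dependence on the cone has been determined.

These bounds count complex solutions, whereas an eigenpair must be real and satisfy two cone inequalities. Reality is already an issue without a cone. Cartwright and Sturmfels [4] counted the complex eigenvectors of a tensor. Abo, Seigal and Sturmfels [1] made all of them real in dimension three, using products of linear forms, and Kozhasov [13] made them real in every dimension. A related question for pencils of surfaces is studied in [15]. We also use products of linear forms, together with the classical method of successive small perturbations.

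**Contributions:** Put $d=m-1$ and
$$N_1=(n+1)d^n,\qquad N_2=2\sum_{k=1}^n kd^{k-1},\qquad E=N_1+N_2 .$$
Regularity is defined in Sect. 3. We prove the following.

1. A regular pair has at most $E$ eigenvalues over $\mathcal L$, and $\kappa_m(\mathcal L)=E$ (Theorems 3.1 and 4.5). For matrices, $E=(n+1)^2$.
2. Every proper cone satisfies $\kappa_m(K)\ge E$, with equality if and only if $K$ is ellipsoidal (Theorem 5.1). No smoothness of $K$ is assumed.
3. Among regular pairs with $\mathcal B$ strictly SOC-positive, the maximum over $\mathcal L$ is the largest odd number not exceeding $E$ (Theorem 6.1).
4. For odd $m$, a regular symmetric pair attains $E$ over $\mathcal L$. For even $m\ge4$, we obtain only the lower bound $E-nd^{n-1}$ for symmetric pairs (Theorem 6.3).

Section 2 collects the tools. Section 3 proves the upper bound for $\mathcal L$, and Sect. 4 proves the lower bound for all cones. Section 5 settles the case of equality. Section 6 treats positive and symmetric tensors, and Sect. 7 gives some values.

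## 2 Preliminaries

Let $V=\mathbb R^{n+1}$. We regard $F(\lambda,x)=\mathcal Ax^d-\lambda\mathcal Bx^d$ as a linear form on $V$. Every map $F$ that is affine in $\lambda$ and a homogeneous polynomial of degree $d$ in $x$ comes from a tensor pair. Hence $\kappa_m(K)$ is invariant under invertible linear maps.

Fix a linear form $t$ that is positive on $K\setminus\{0\}$, and put
$$C=K\cap\{t=1\},\qquad \mathcal M=\{(x,w)\in C\times K^*:\ w(x)=0\}.$$
Then $(\lambda,x)$ with $x\in C$ is an eigenpair if and only if $(x,F(\lambda,x))\in\mathcal M$. Identify $\{t=1\}$ with $\mathbb R^n$, and let $\pi$ be the metric projection onto $C$. The formulas
$$x=\pi(\zeta),\qquad v=\zeta-\pi(\zeta),\qquad w(x')=\langle v,x-x'\rangle\quad(t(x')=1) \tag{2.1}$$
define a locally Lipschitz homeomorphism from $\mathbb R^n$ onto $\mathcal M$.

**Lemma 2.1** *For almost every pair, different eigenpairs over $K$ have different eigenvalues.*

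*Proof* By (2.1), the data $\lambda,(x,w),(x',w')$ with $x\ne x'$ depend in a locally Lipschitz way on $2n+1$ parameters. The conditions $F(\lambda,x)=w$ and $F(\lambda,x')=w'$ are $2n+2$ independent linear equations on $\mathcal A$. So the exceptional pairs are covered by countably many Lipschitz images of subsets of a space of smaller dimension. □

We use the Brouwer degree modulo 2; see [8, Chap. 2]. Let $H$ be a continuous map from a $k$-dimensional manifold to $\mathbb R^k$. A compact set of zeros of $H$ is *essential* if it has a neighborhood that contains no other zero and on which the degree is odd. Every small perturbation of $H$ then has an essential set in this neighborhood. The degree is unchanged by homotopies with compact zero set, and by multiplying $H$ by a continuous invertible matrix. A solution of a smooth square system is *nondegenerate* if the Jacobian is nonsingular there.

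We also need the following published results.

**(F1)** [10, Sect. 12.3] Let $X$ be a smooth complex projective variety of pure dimension $k$. The zero set of $k$ linear forms on $X$ has at most $\deg X$ irreducible components, even if isolated points are counted with multiplicity.

**(F2)** [7] The directions of the segments in the boundary of a convex body form a null set.

**(F3)** [3, Sect. 16] Let $2\le k\le n$. If all $k$-dimensional sections of a convex body in $\mathbb R^n$ through a fixed interior point are ellipsoids, then the body is an ellipsoid.

**(F4)** (Blaschke; see [11, Sect. 12.3]) Let $C\subset\mathbb R^3$ be a convex body. If for each $e\neq0$ there is a plane $H$ with $C+\mathbb Re=(C\cap H)+\mathbb Re$, then $C$ is an ellipsoid.

## 3 Reformulation and upper bounds for the second-order cone

Let $J=\operatorname{Diag}(-1,\dots,-1,1)$ and $Q(x)=x^TJx$. Consider the systems
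$$F(\lambda,x)=0, \tag{3.1}$$
$$F(\lambda,x)=\mu Jx,\qquad Q(x)=0. \tag{3.2}$$
As in [5, Theorem 3.4], the eigenpairs over $\mathcal L$ are the real solutions of (3.1) with $x\in\operatorname{int}\mathcal L$, and the real solutions of (3.2) with $x\in\mathcal L$ and $\mu\ge0$. We call a pair *regular* if both systems have finitely many solutions $(\lambda,[x])\in\mathbb C\times\mathbb P^n_{\mathbb C}$. The next count is an intersection computation of the kind used in [4,16], and $N_1$ is the count of [6].

**Theorem 3.1** (1) *Almost every pair is regular. For a regular pair, (3.1) and (3.2) have at most $N_1$ and $N_2$ complex solutions, counted with multiplicity. Hence there are at most $E$ eigenpairs over $\mathcal L$.*

(2) *A pair for which these systems have $N_1$ and $N_2$ isolated solutions is regular.*

(3) *If $\mathcal A,\mathcal B$ are symmetric and $\mathcal B$ is strictly SOC-positive, there are at most $E$ eigenvalues over $\mathcal L$, whether or not the pair is regular.*

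*Proof* Consider the projective varieties
$$X_1=\{[\alpha x^{\otimes d}:\beta x^{\otimes d}]\},\qquad X_2=\{[\alpha x^{\otimes d}:\beta x^{\otimes d}:\gamma x]:\ Q(x)=0\}.$$
They are the projective bundles of lines in $\mathcal O(-d)^2$ over $\mathbb P^n$ and in $\mathcal O(-d)^2\oplus\mathcal O(-1)$ over the quadric. Both are smooth of dimension $n+1$. Their degrees are given by Segre classes [10, Chap. 3]. The first is the coefficient of $h^n$ in $(1-dh)^{-2}$, which is $N_1$. The second is twice the coefficient of $h^{n-1}$ in $(1-dh)^{-2}(1-h)^{-1}$, which is $N_2$.

On the parts $\alpha\ne0$, with $\lambda=\beta/\alpha$ and $\mu=\gamma/\alpha$, systems (3.1) and (3.2) are sections of $X_1$ and $X_2$ by $n+1$ linear forms. So (F1) gives the bounds in (1), and it gives (2). A point with $\alpha\neq0$ imposes $n+1$ independent conditions on $\mathcal A$. Hence the incidence varieties have the dimension of the space of pairs, and almost every pair is regular.

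For (3), every solution satisfies $\mathcal Ax^m=\lambda\mathcal Bx^m$. Differentiate this identity along a curve of solutions. By symmetry,
$$\mathcal Bx^m\,\dot\lambda=m\,F(\lambda,x)^T\dot x=0,$$
since $F=0$, or $F=\mu Jx$ and $Q$ vanishes along the curve. So $\lambda$ is constant on each irreducible component on which $\mathcal Bx^m\not\equiv0$. This includes every component containing an eigenpair. Now apply (F1). □

**Lemma 3.2** *Let $\mathcal B$ be strictly SOC-positive. Suppose that each eigenpair over $\mathcal L$ is a nondegenerate solution of (3.1) with $Q>0$, or of (3.2) with $\mu>0$. Then the number of eigenpairs is odd.*

*Proof* For $x=(z,1)\in\mathcal L$, the equation $x^TF=0$ determines $\lambda=\mathcal Ax^m/\mathcal Bx^m$. Let $G(z)$ consist of the first $n$ entries of $F$ at this $\lambda$. The eigenpairs correspond to the zeros of
$$\zeta\mapsto G(\pi(\zeta))+\zeta-\pi(\zeta),$$
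through $\zeta=(1+\mu)z$. By assumption these zeros lie off the unit sphere and are nondegenerate. The map differs from the identity by a bounded map, so its degree is one. □

## 4 A lower bound for every proper cone

### 4.1 Eigenpairs at separated scales

Fix a basis $e_0,\dots,e_n$ of $V$, and write $w_k=w(e_k)$. Let $R_0,\dots,R_n$ be polynomials that are affine in $\lambda$ and homogeneous of degree $d$ in $x$. For $\varepsilon>0$, define a tensor pair by
$$F(\lambda,x)(e_k)=\varepsilon^kR_k(\lambda,x),\qquad k=0,\dots,n.$$
For $1\le j\le n$, the *system of level $j$* on $\mathbb R\times\mathcal M$ is
$$R_0=\dots=R_{j-1}=0,\qquad w_j=R_j,\qquad w_{j+1}=\dots=w_n=0. \tag{4.1}$$

**Lemma 4.1** *Suppose that $R_0=\dots=R_n=0$ has $b_0$ nondegenerate solutions in $\mathbb R\times\operatorname{int}C$. Suppose that (4.1) has $b_j$ disjoint essential sets on which $R_j\neq0$. Then $\kappa_m(K)\ge b_0+b_1+\dots+b_n$.*

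*Proof* Substitute $\varepsilon^jw$ for $w$ in the equation $w=F(\lambda,x)$. It becomes
$$R_k=\varepsilon^{j-k}w_k\quad(k\le j),\qquad w_k=\varepsilon^{k-j}R_k\quad(k>j).$$
This tends to (4.1) as $\varepsilon\to0$. So for small $\varepsilon$ we obtain $b_j$ disjoint essential sets of eigenpairs on which $\|F\|$ has exact order $\varepsilon^j$. Sets from different levels are therefore disjoint, and they avoid the $b_0$ solutions with $F=0$. All these sets persist for nearby pairs, and Lemma 2.1 applies. □

The next result turns each zero of a simpler system into many eigenpairs.

**Proposition 4.2** *Let $y_1,\dots,y_n$ be linear forms whose common kernel is a line meeting $\operatorname{int}K$. Suppose that the system*
$$y_1(x)=\dots=y_{j-1}(x)=0,\qquad w_j=y_j(x)^d,\qquad w_{j+1}=\dots=w_n=0 \tag{4.2}$$
*on $\mathcal M$ has $c_j$ disjoint essential sets on which $y_j\ne0$. Then*
$$\kappa_m(K)\ge N_1+\sum_{j=1}^n c_j\,jd^{j-1}.$$

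*Proof* Put $y_{n+1}=t$. For a small $\theta>0$, define
$$\ell(s,x)=\sum_{i=1}^{n+1}s^{i-1}y_i(x),\qquad R_k=(k-\lambda)\prod_{r=1}^d\ell(\theta(kd+r),x).$$
We call $kd+1,\dots,kd+d$ the nodes of row $k$. Let $S$ be a set of $p\le n$ nodes. Newton's interpolation formula in $s$ gives two facts.

- The equations $\ell(\theta s,x)=0$, $s\in S$, are linearly equivalent to $y_1^S=\dots=y_p^S=0$. Here the $y_i^S$ are divided differences, and $y_i^S=y_i+O(\theta)$.
- Modulo $y_1^S,\dots,y_p^S$, every other node $s'$ satisfies
$$\ell(\theta s',x)\equiv\theta^p\prod_{s\in S}(s'-s)\,\bigl(y_{p+1}(x)+O(\theta)\bigr). \tag{4.3}$$

First choose $i\in\{0,\dots,n\}$, and let $S$ contain one node from each row other than $i$. The equations $\lambda=i$ and $y_1^S=\dots=y_n^S=0$ define a point of $\mathbb R\times\operatorname{int}C$. By (4.3), exactly one factor of each $R_k$ vanishes there, so this solution is nondegenerate. These choices give $b_0=N_1$.

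Next fix $j$, choose $i<j$, and let $S$ contain one node from each row $k<j$ with $k\ne i$. There are $jd^{j-1}$ such choices. The nodes of row $j$ exceed those in $S$, and $j-i>0$. So by (4.3), modulo $\lambda-i,y_1^S,\dots,y_{j-1}^S$,
$$R_j\equiv\chi\,\varphi^S(x),\qquad\text{where }\chi>0\text{ is constant and }\varphi^S=y_j^d+O(\theta).$$
The system
$$y_1^S=\dots=y_{j-1}^S=0,\qquad w_j=\varphi^S,\qquad w_{j+1}=\dots=w_n=0$$
is a small perturbation of (4.2). It therefore has $c_j$ disjoint essential sets on which $|y_j|$ is bounded below independently of $\theta$. By (4.3), the only factors $\ell(\theta s,x)$ that vanish on them are those with $s\in S$.

Adjoin the equation $\lambda=i$ and rescale $w$ by $\chi$. Near these sets, the resulting system differs from (4.1) by a continuous invertible matrix. So the sets are essential for (4.1). Different choices of $(i,S)$ give disjoint sets, since they have different vanishing factors. Lemma 4.1 completes the proof. □

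### 4.2 Projections of the cone

Let $V_j=V/\operatorname{span}(e_{j+1},\dots,e_n)$, and let $K_j$ be the image of $K$ in $V_j$. We say that $e_j$ is *sharp* if $\pm e_j\notin K_j$ and each boundary point of $K_{j-1}$ has only one preimage in $K_j$. If $K_j$ is proper and $\pm e_j\notin K_j$, then $K_{j-1}$ is proper. By (F2), applied to a truncation of $K_j$, almost every such $e_j$ is sharp.

Whenever we work at level $j$, the vectors $e_n,\dots,e_{j+1}$ will be sharp, and $t$ will be chosen to vanish on them. Then $C_j=K_j\cap\{t=1\}$ is a parallel projection of $C$. Its boundary lifts homeomorphically to a subset $\Gamma_j\subset C$. Note that
$$(x,w)\in\mathcal M,\quad w\ne0,\quad w_{j+1}=\dots=w_n=0\quad\Longrightarrow\quad x\in\Gamma_j. \tag{4.4}$$

A point $a\in\partial C_j$, or its lift, has *type* $\tau\in\{1,-1\}$ if $\tau w_j>0$ for all nonzero $w\in K_j^*$ with $w(a)=0$. This is an open condition on $a$. If $e_j$ is sharp and is pictured as vertical, then the points of $\partial C_j$ above $\operatorname{int}C_{j-1}$ form an upper surface of type $-1$ and a lower surface of type $1$.

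**Lemma 4.3** *Let $\varphi:C\to\mathbb R$ and $\psi:C\to\mathbb R^{j-1}$ be continuous. Consider the system*
$$\psi(x)=0,\qquad w_j=\varphi(x),\qquad w_{j+1}=\dots=w_n=0 \tag{4.5}$$
*on $\mathcal M$.*

(a) *Suppose that $\psi$ consists of linear forms on $V_j$ whose common kernel is a plane meeting $\operatorname{int}K_j$. Let $p\in\Gamma_j$ be one of the two zeros of $\psi$. If $p$ has type $\tau$ and $\tau\varphi(p)>0$, then the solutions with $x=p$ form an essential set.*

(b) *Suppose that $j=2$, and that $\psi$ has opposite signs at the ends of a closed arc of $\Gamma_2$. If all points of the arc have type $\tau$ and satisfy $\tau\varphi>0$, then the solutions with $x$ on the arc form an essential set.*

*Proof* (a) Let $p'$ be the other zero, and put $u=p'-p$. A nonzero form $w\in K_j^*$ satisfies $w(u)>0$ if it vanishes at $p$, and $w(u)<0$ if it vanishes at $p'$. On the open set $\{\tau\varphi(x)>0,\ x\ne p'\}$, deform $w_j-\varphi$ linearly into $\tau(w(u)-1)$. By (4.4), all solutions along the deformation have $x=p$. They are bounded, because $\tau w_j$ and $w(u)$ are both at least a fixed multiple of $\|w\|$ there.

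The final system has no other solutions in $\mathcal M$, so it suffices to compute its total degree. Place the origin of $\{t=1\}$ at an interior point of $C$ where $\psi=0$. Let
$$L=\{t=0,\ \psi=0\}=\operatorname{span}(u,e_{j+1},\dots,e_n).$$
Denote the components in $L$ and $L^\perp$ by subscripts. In the coordinates (2.1), the final system is linearly equivalent to $x_\perp+v_L+\omega=0$ with a constant $\omega\in L$. Deform this map linearly into the identity $\zeta=x+v$. A zero at time $s\in[0,1]$ satisfies
$$x_\perp+sv_\perp=0,\qquad v_L+(1-s)\omega+sx_L=0.$$
So $v_L$ is bounded and $\langle v_\perp,x_\perp\rangle\le0$. If $C$ contains the ball of radius $r$ about the origin, then
$$r\|v\|\le\langle v,x\rangle\le\langle v_L,x_L\rangle.$$
Hence the zeros are bounded, and the degree is odd.

(b) Take a linear form on $V_2$ whose kernel meets $\operatorname{int}K_2$ and which has the same signs as $\psi$ at the ends of the arc. It has exactly one zero on the arc. Deform $\psi$ linearly into this form, on the open set where $\tau\varphi(x)>0$ and $x$ is not on the complementary closed arc. By (4.4) the solutions stay on the arc. They avoid its ends, and they are bounded as in (a). So (a) applies. □

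### 4.3 Two essential sets at each level

A plane in $V_j$ is *admissible* if it meets $\operatorname{int}K_j$ and its two points on $\partial C_j$ have types with product $(-1)^d$.

**Lemma 4.4** *Let $e_n,\dots,e_{j+1}$ be sharp. Let $y_1,\dots,y_{j-1}$ be linear forms on $V_j$ whose common kernel is an admissible plane. Then one can choose $y_j,\dots,y_n$ and the signs of $e_j,\dots,e_n$ so that Proposition 4.2 applies with $c_j,\dots,c_n\ge2$.*

*Proof* Let $p,p'\in\Gamma_j$ be the two zeros of $y_1,\dots,y_{j-1}$. We choose $y_j$ so that $(y_j(p)y_j(p'))^d$ has sign $(-1)^d$. After changing the sign of $e_j$ if necessary, Lemma 4.3(a) then gives $c_j\ge2$. This sign change does not affect the other levels.

If $j=n$, take $y_n$ with opposite signs at $p$ and $p'$. The common kernel of $y_1,\dots,y_n$ then meets $\operatorname{int}K$.

If $j<n$, consider the planar convex body $D=C_{j+1}\cap\{y_1=\dots=y_{j-1}=0\}$. By sharpness, its boundary consists of the images of $p,p'$, an open upper arc and an open lower arc. The two arcs have opposite types.

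- For odd $d$, take a vertical chord through the interior of $D$. It separates $p$ from $p'$.
- For even $d$, take a chord through the interior that is parallel to the segment $pp'$ and different from it. Both of its ends lie on the same open arc.

Let $y_j$ be a linear form on $V_{j+1}$ whose zero set in $D$ is this chord. It has the required signs, and $y_1,\dots,y_j$ define an admissible plane in $V_{j+1}$. We continue by induction. □

**Theorem 4.5** *Every proper cone $K\subset\mathbb R^{n+1}$ satisfies $\kappa_m(K)\ge E$. In particular, $\kappa_m(\mathcal L)=E$, and a regular pair with exactly $E$ eigenvalues over $\mathcal L$ exists.*

*Proof* Choose $e_n,\dots,e_2$ sharp. Take $e_1$ in $\operatorname{int}K_1$ if $d$ is even, and outside $\pm K_1$ if $d$ is odd. Then $V_1$ is an admissible plane. Lemma 4.4 and Proposition 4.2 give $\kappa_m(K)\ge N_1+N_2$. The rest follows from Theorem 3.1. □

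## 5 Cones that are not ellipsoidal

**Theorem 5.1** *Let $m\ge2$, and let $K\subset\mathbb R^{n+1}$ be a proper cone. Then $\kappa_m(K)=E$ if and only if $K$ is ellipsoidal. Otherwise $\kappa_m(K)>E$.*

For $n=1$, every proper cone is ellipsoidal. So assume that $n\geq2$ and that $K$ is not ellipsoidal. We call a point of a planar convex curve *smooth* if it has only one supporting line. All but countably many points are smooth.

### 5.1 The case $n\ge3$

We find four essential sets at level 2, and we do not use level 1.

*Step 1: a nonplanar curve.* By (F3), some four-dimensional section of $K^*$ through an interior point is not ellipsoidal. Dually, $K$ has a proper four-dimensional quotient that is not ellipsoidal. This is an open condition, so we can choose $e_n,\dots,e_4$ sharp with $K_3$ not ellipsoidal.

By compactness, the directions $e$ for which $C_3$ has a plane as in (F4) form a closed set. By (F4) and (F2), there is a sharp direction $e_3$ outside this set. Let $\Gamma$ be the lift of $\partial C_2$ to $C_3$. If $\Gamma$ lay in a plane $H$, then $C_3\cap H$ would project onto $C_2$. So $\Gamma$ is not planar.

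*Step 2: the form $y_1$.* Take four affinely independent points of $\Gamma$, and a linear form $y_1$ on $V_3$ whose signs at them alternate in cyclic order. Subtract a generic small multiple of $t$. Then $y_1$ vanishes on no arc of $\Gamma$, and it vanishes only above smooth points of $\partial C_2$.

By repeated bisection, there are four zeros $p_1,\dots,p_4\in\Gamma$, in cyclic order, each of which lies in arbitrarily short arcs with opposite signs of $y_1$ at the ends. The plane $\{y_1=0\}$ is not vertical, since a vertical plane through the interior meets $\Gamma$ only twice.

*Step 3: the form $y_2$.* Let $D=C_3\cap\{y_1=0\}$. We find a chord through the interior of $D$ whose ends lie off $\Gamma$ and have types with product $(-1)^d$.

Let $d$ be odd. The upper and lower surfaces of $C_3$ are connected. By sharpness, their closures contain $\Gamma$, so $y_1$ vanishes somewhere on each. These two zeros have opposite types and therefore no common supporting plane. The chord joining them passes through the interior.

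Let $d$ be even. Three extreme points of $D$ divide $\partial D$ into three open arcs. Each arc contains a point off $\Gamma$, by Step 2. Two of these three points have the same type. The chord joining them passes through the interior, since both boundary arcs between them contain an extreme point.

Let $y_2$ be a linear form on $V_3$ whose zero set in $D$ is this chord. Then $y_1,y_2$ define an admissible plane, and $y_2(p_i)\ne0$. Lemma 4.4 gives $c_3,\dots,c_n\ge2$.

*Step 4: the vector $e_2$.* We choose $e_2$ so that each $p_i$ has the type $\operatorname{sign}y_2(p_i)^d$ at level 2. For even $d$, take $e_2\in\operatorname{int}K_2$.

Let $d$ be odd. The points $p_i$ are coplanar and project to a convex curve, so the signs $y_2(p_i)$ change at most twice in cyclic order. Let $w^{(i)}\in K_2^*$ be the supporting form at the image of $p_i$. By smoothness, it spans an extreme ray of $K_2^*$. These rays are distinct: otherwise a segment $p_ip_k$ would lie in $\Gamma$, and $y_1$ would vanish on it. So the $w^{(i)}$ are the vertices of a convex quadrilateral, in the same cyclic order. Any block of consecutive vertices is strictly separated from the others by a line. Hence there is $e_2$ with $w^{(i)}(e_2)\,y_2(p_i)>0$ for all $i$.

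Lemma 4.3(b), applied to short arcs around the $p_i$, gives $c_2\ge4$. By Proposition 4.2,
$$\kappa_m(K)\ge E-2+4d>E .$$

### 5.2 The case $n=2$

Here $E=3d^2+4d+2$, and we apply Lemma 4.1 directly.

*Step 1: a conic.* The curve $\partial C$ lies on no conic. So quadratic forms take arbitrary values at some six of its points. Choose a nondegenerate quadratic form $q$ with alternating signs at these points. The function $q$ is Lipschitz along $\partial C$. After subtracting a generic small multiple of $t^2$, its zeros on $\partial C$ are finite in number, and they are smooth points at which the conic crosses transversally. There are at least six of these *crossings*.

In suitable coordinates $(x_0,x_1,x_2)$, the cone $q=0$ consists of the multiples of $\gamma(s)=(1,s,s^2)$ and $\gamma(\infty)=(0,0,1)$. All crossings lie on the same nappe. Otherwise three would lie on one nappe and a fourth on the other. The linear relation among four vectors $\gamma(s)$ has alternating signs, so one crossing would be a positive combination of three independent ones, and hence interior to $K$. We may assume that the crossings are positive multiples of vectors $\gamma(s)$. We are still free to change the parameter $s$ projectively.

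*Step 2: the rows.* Let $l_r$ be the linear form with $l_r(\gamma(s))=(s-2r-1)(s-2r-2)$. For $k=0,1$, put
$$\sigma_k=\begin{cases}k-\lambda,& d\text{ even},\\ x_2-(k+\lambda)x_1+k\lambda x_0,& d\text{ odd}.\end{cases}$$
For odd $d$ we have $\s_k(\lambda,\gamma(s))=(s-k)(s-\lambda)$, where $\s_k=\sigma_k$, and $\sigma_0=\sigma_1=0$ exactly on the line spanned by $\gamma(\lambda)$. With $h=\lfloor d/2\rfloor$ and a small $\eta>0$, define
$$R_k=\sigma_k\prod_{r=1}^h(q+\eta q_{kr})\quad(k=0,1),\qquad R_2=(2-\lambda)\prod_{r=1}^d l_r .$$
Here $q_{kr}$ is a generic quadratic form close to $(-1)^kq'$, and $q'(\gamma(s))$ has four simple positive roots, none an integer. Genericity ensures that exactly one factor of each relevant row vanishes at each solution below.

*Step 3: the case $d\ge2$.* Choose the parameter so that $\gamma([0,\infty])\subset\operatorname{int}K$. For small $\eta$, the system $R_0=R_1=R_2=0$ has the following nondegenerate solutions near this arc.

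| Vanishing factors of $R_0,R_1$ | $d$ even | $d$ odd |
|---|---|---|
| two conics (then $\lambda=2$) | $4h^2$ | $4h^2$ |
| a conic and a $\sigma_k$ | $2h\cdot2d$ | $2h(2d+2)$ |
| $\sigma_0$ and $\sigma_1$ | $0$ | $2d+1$ |

In the second line, each conic meets each line $l_r=0$ twice. For odd $d$ it also meets the line $\sigma_k(2,x)=0$ twice. In both cases $b_0=3d^2$.

Take $e_2\in\operatorname{int}K$, so that all boundary points have type $1$. Near a crossing, the set $R_0=R_1=0$ contains $d$ disjoint branches. They lie over the $2h$ conics $q+\eta q_{kr}=0$ and, for odd $d$, over $q=0$. On each branch $\lambda$ is a smooth function of $x$ with $\lambda<2$, and every $l_r$ is positive because $s<0$ at the crossings. So $R_2>0$. Lemma 4.3(b) gives $b_2\ge6d$, and therefore
$$\kappa_m(K)\ge3d^2+6d>E .$$

*Step 4: the case $d=1$.* Fix a crossing $p$. Its supporting line meets the conic in one more point $p'$. Choose a sharp $e_2$ close to $p$ and strictly beyond this line. Then the crossings on the line have type $-1$, and the others have type $1$.

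Choose the parameter so that $\gamma([0,4])$ lies in the interior arc ending at $p$ and runs towards $p$, and so that $\gamma(\infty)$ comes just after $p'$. The arc between $p$ and $p'$ is beyond the supporting line and contains no crossing. So the crossings of type $-1$ have $s>4$, and the others have $s<0$.

On $R_0=R_1=0$, the row $R_2$ is a positive multiple of $(2-s)(s-3)(s-4)$. This gives $b_0=3$, and Lemma 4.3(b) gives $b_2\ge6$.

Finally, a point of $\Gamma_1$ has no type at level 2, so it is not a crossing. After moving $\gamma(0)$ slightly, we may assume that $x_1\ne0$ at this point. Then $R_0=0$ determines $\lambda$ there, and $R_1\neq0$. For a suitable $e_1$, Lemma 4.3(a) gives $b_1\ge1$. Hence $\kappa_2(K)\ge10>9=E$. This completes the proof of Theorem 5.1. □

## 6 Strictly positive and symmetric tensors

In this section $K=\mathcal L$, and $t$ is the last coordinate.

### 6.1 Strictly SOC-positive $\mathcal B$

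**Theorem 6.1** *Among regular pairs with $\mathcal B$ strictly SOC-positive, the largest number of eigenvalues is $E$ if $m$ and $n$ are both even, and $E-1$ otherwise.*

*Proof* The number $E$ is odd exactly when $m$ and $n$ are both even. Suppose that a regular pair has $E$ eigenvalues. By Theorem 3.1, all solutions of (3.1) and (3.2) are then simple, and no eigenpair solves both systems. So Lemma 3.2 applies, and $E$ is odd. This proves the upper bound.

For the construction, work in the chart $t=1$. Let $u_1,\dots,u_n$ be the standard basis, and let $\mathbb R^j$ be the span of $u_1,\dots,u_j$. We choose points $p_{ij}$ for $0\le i\le j\le n$, and write $p_j=p_{jj}$. For $i<j$, the point $p_{ij}\neq p_j$ will lie on the line $L_{ij}\subset\mathbb R^j$ through $p_j$ and $p_{i,j-1}$.

- For odd $d$, take $p_0=0$, $p_j=u_j/2$, and $p_{ij}=p_i$ for $i\ge1$. Put $p_{0j}$ strictly inside the unit ball if $n-j$ is even, and strictly outside otherwise.
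- For even $d$, take $p_0=2u_1$ and $p_j=2u_1+\beta^{n-j}(u_j/2-2u_1)$ with a small $\beta>0$. Take $p_{ij}=p_i$ for $j<n$, and put each $p_{in}$ strictly inside the ball.

In both cases $p_{0n},\dots,p_{nn}$ are the vertices of a simplex in the open ball. Let $\ell_0,\dots,\ell_n$ be its barycentric coordinates. By downward induction on $j$, for $i,k\le j$ we have $\ell_k(p_{ij})=0$ exactly when $k\ne i$. Hence
$$L_{ij}=\{z\in\mathbb R^j:\ \ell_k(z)=0\text{ for }k<j,\ k\ne i\}.$$
On this line, $\ell_i$ vanishes at $p_j$ and $\ell_j$ vanishes at $p_{ij}$. For $j\geq2$, the coordinate $z_j$ vanishes at $p_{i,j-1}$.

Each $L_{ij}$ meets the sphere in two points, which we call its ends. For $j\ge2$, we claim that

(i) $\ell_0^d\ell_j^dz_j$ has the same sign at both ends of $L_{0j}$;

(ii) $\ell_j^dz_j$ has a single sign at all ends of $L_{1j},\dots,L_{j-1,j}$.

For odd $d$, exactly two of the three zeros in (i) are inside the ball. In (ii), both factors vanish at $p_i$, so the sign is that of $\ell_j(p_j)$. For even $d$, each $L_{ij}$ is close to the line through $2u_1$ and $u_j/2$, so $z_j>0$ at its ends. This proves the claim.

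With signs $s_j=\pm1$ and numbers $\lambda_j=\pm j$ to be fixed below, put
$$P_k=\prod_{r=1}^d(\ell_k-r\delta),\qquad R_0=P_0-\lambda,\qquad R_j=s_j(\eta\lambda_j-\lambda)P_j\quad(j\ge1).$$
Homogenize these to degree $d$ in $x$, and set $F=J(\varepsilon R_1,\dots,\varepsilon^nR_n,R_0)^T$. We take first $\delta$, then $\eta$, and then $\varepsilon$ small and positive. Since $\mathcal Bx^m=t^m+O(\varepsilon)$, the tensor $\mathcal B$ is strictly SOC-positive.

System (3.1) has $d^n$ nondegenerate solutions near each vertex $p_{in}$. They have $\lambda=P_0$ if $i=0$, and $\lambda=\eta\lambda_i$ if $i\ge1$.

System (3.2) reads $R_0=\mu$, $\varepsilon^kR_k=\mu z_k$ for $k\geq1$, and $\|z\|_2=1$. Substitute $\mu=\varepsilon^j\nu$ and let $\varepsilon\to0$. For $\nu\ne0$, the limit is
$$z\in\mathbb R^j,\qquad \|z\|_2=1,\qquad R_0=\dots=R_{j-1}=0,\qquad \nu=R_j/z_j .$$
This has $d^{j-1}$ nondegenerate solutions near each end of each $L_{ij}$, again with $\lambda=P_0$ or $\lambda=\eta\lambda_i$. The sign of $\nu$ is that of $-s_j\ell_0^d\ell_j^dz_j$ if $i=0$, and that of $s_j\lambda_j\ell_j^dz_j$ if $i\ge1$.

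For $j\ge2$, by (i) and (ii), we can choose $s_j$ and then the sign of $\lambda_j$ to make every $\nu$ positive. For $j=1$, the choice of $s_1$ makes at least one of the two values positive.

By the implicit function theorem, we have $N_1$ interior solutions and $N_2$ boundary solutions, all real and nondegenerate. Every $\mu$ is nonzero, and at most one is negative. The pair is regular by Theorem 3.1(2). Its number of eigenpairs is $E$ or $E-1$, and it is odd by Lemma 3.2. A small perturbation separates the eigenvalues, by Lemma 2.1. □

### 6.2 Symmetric tensors

A symmetric pair corresponds to forms $f,g$ of degree $m$ with $F=\nabla f-\lambda\nabla g$. We add one coordinate $z_k$ at a time, and we use $Q$ and $J$ in every dimension. Define $T$ by
$$T(0)=0,\qquad T'(s)=\omega\,s(s+1)\cdots(s+d-1),$$
and let $c=\omega/m$ be its leading coefficient. Given finitely many real numbers $v$, for large $\omega$ each equation $T'(s)=v$ has $d$ simple real roots, close to $0,-1,\dots,1-d$.

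Call a polynomial $p$ of degree $m$ on $\mathbb R^{k+1}$ *full* if it has the following properties.

(a) It has $d^{k+1}$ nondegenerate critical points with $Q>0$.

(b) The system $\nabla p=\mu Jx$, $Q=0$, $x\ne0$ has $2\sum_{i=1}^kd^i$ nondegenerate real solutions. All of them have $\partial_tp>0$, and exactly $d^k-1$ of them have $t<0$.

(c) $\nabla p(0)\in\operatorname{int}\mathcal L$.

For $k=0$, any $p$ with $p'=(t+1)\cdots(t+d)$ is full.

**Lemma 6.2** *Let $f$ be the leading form of a full polynomial on $\mathbb R^{k+1}$. Then $f$ is the leading form of a polynomial $p$ with the following properties.*

(1) *It has $d^{k+1}$ nondegenerate critical points with $Q>1$.*

(2) *The system $\nabla p=\mu Jx$, $Q=1$ has $2\sum_{i=0}^kd^i$ nondegenerate real solutions. All have $\mu t>0$, and exactly $d^k$ have $t<0$.*

(3) *It does not vanish at any of these points.*

(4) *The form $\hat p(x,y)=y^mp(x/y)$ is the leading form of a full polynomial on $\mathbb R^{k+2}$, where $y=z_{k+1}$.*

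*Proof* Start with a full polynomial $p$, and put $\gamma=\nabla p(0)$. For small $r$, the points in (a) satisfy $Q>r^2$, and the solutions in (b) persist on $Q=r^2$. Two more nondegenerate solutions appear near $\pm rJ\gamma/\sqrt{Q(\gamma)}$, one on each sheet. All of them have $\mu t=\partial_tp>0$. So $r^{-m}p(rx)$ is full and satisfies (1) and (2). Rename it $p$, and let $\gamma$ be its gradient at the origin. Define
$$q(x,y)=\hat p(x,y)+p(x)-f(x)-\rho T(y/\rho).$$
We show that $q$ is full for large $\omega$ and then small $\rho>0$. Property (c) holds because $\nabla q(0)=(\gamma,0)$.

Substitute $y=\rho s$ and let $\rho\to0$. The systems in (a) and (b) for $q$ tend to those for $p$, together with
$$T'(s)=\partial_y\hat p(x,0).$$
So each solution for $p$ gives $d$ nondegenerate solutions for $q$, with the same signs. This proves (a).

Next substitute $(x,y)=\rho(X,s)$ and $\mu=\nu/\rho$. The system in (b) tends to
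$$\gamma=\nu JX,\qquad T'(s)=\nu s,\qquad Q(X)=s^2 .$$
It reduces to $T'(s)=\pm\sqrt{Q(\gamma)}$, and so has $2d$ nondegenerate solutions. They have $\partial_tq>0$, and $t$ has the sign of $T'(s)/s$. This sign is positive for both solutions near $s=0$. Near each of the other $d-1$ roots of $T'$, it is negative for exactly one solution.

In total there are $2\sum_{i=1}^{k+1}d^i$ solutions, and $d(d^k-1)+d-1=d^{k+1}-1$ of them have $t<0$. So $q$ is full. Its leading form is the homogenization of $p-c\rho^{1-m}$. For small $\rho$, this last polynomial satisfies (1)–(4). □

**Theorem 6.3** *For odd $m\ge3$, there is a regular symmetric pair with exactly $E$ eigenvalues over $\mathcal L$. For even $m\ge4$, there is a regular symmetric pair with $\mathcal B$ strictly SOC-positive and exactly $E-nd^{n-1}$ eigenvalues.*

*Proof* Write $N_i(n)$ to show the dimension. By induction on $n$, we construct forms $f,g$ on $\mathbb R^{n+1}$ with these properties:

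- $f$ is the leading form of a full polynomial;
- (3.1) has $N_1(n)$ nondegenerate solutions in $\operatorname{int}\mathcal L$, and (3.2) has $N_2(n)$ in $\partial\mathcal L$, all with $\lambda\ne0$ and $\mu\neq0$;
- the number with $\mu<0$ is $0$ for odd $m$, and $nd^{n-1}$ for even $m$.

For $n=0$, take $f=t^m/m$ and $g=t^m$. Given $f,g$ on $\mathbb R^n$, take $p$ from Lemma 6.2. Choose $\omega$ large and then $\sigma>0$ small, and define
$$\tilde f=\hat p,\qquad \tilde g(x,y)=g(x)+\sigma t^m\,T\bigl(y/(\sigma t)\bigr).$$

In the chart $t=1$, substitute $y=\sigma s$. As $\sigma\to0$, systems (3.1) and (3.2) tend to those for $(f,g)$, together with
$$\lambda T'(s)=\partial_y\hat p(x,0).$$
So each old solution gives $d$ new nondegenerate solutions, with the same sign of $\mu$.

In the chart $y=1$, substitute $\lambda=\sigma^{m-1}\lambda'/c$. Since $\sigma^{m-1}\tilde g\to cy^m$, the systems tend to those in Lemma 6.2(1) and (2). By Euler's identity, the remaining equation becomes $\lambda'=p(x)$, and this value is nonzero. We obtain $d^n$ further interior solutions and $2\sum_{i=0}^{n-1}d^i$ further boundary solutions.

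If such a solution has $t<0$, its representative in $\mathcal L$ is $-(x,1)$, with multiplier $(-1)^m\mu$. Since $\mu t>0$, all these multipliers are positive for odd $m$. For even $m$, exactly $d^{n-1}$ are negative. The induction now follows from
$$N_1(n)=dN_1(n-1)+d^n,\qquad N_2(n)=dN_2(n-1)+2\sum_{i=0}^{n-1}d^i .$$

The resulting pair is regular by Theorem 3.1(2). For even $m$, the polynomial $T$ is bounded below. So $g\ge t^m/2$ on $\mathcal L$ if each $\sigma$ is small enough.

It remains to separate equal eigenvalues. Let $x,x'$ be different eigenvectors with the same $\lambda$. Choose a linear form $l$ with $l(x)=1$ and $l(x')=0$, and a linear form $l'$ with $\nabla(l^{m-1}l')(x)=\nabla g(x)$. Adding $s\,l^{m-1}l'$ to $f$ moves the first eigenvalue by $s$. It fixes the second, because $m\ge3$. Repeating this with smaller and smaller $s$ makes all eigenvalues distinct. □

## 7 Examples

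The table compares the exact maximum for regular pairs over $\mathcal L$ with the bound of [5].

| $m$ | $n$ | Maximum $E$ | Maximum for strictly SOC-positive $\mathcal B$ | $(n+1)(m^n+(m-1)^n)$ |
|---|---|---|---|---|
| 2 | 2 | 9 | 9 | 15 |
| 2 | 10 | 121 | 121 | 11275 |
| 3 | 2 | 22 | 21 | 39 |
| 3 | 10 | 29698 | 29697 | 660803 |
| 4 | 3 | 176 | 175 | 364 |

A method that lists the eigenvalues one at a time, such as that of [5], therefore needs $E$ stages on some regular pairs.

For symmetric pairs of even order $m\geq4$, Theorem 6.3 gives more than $\frac{m}{m+1}E$ eigenvalues, but we have not determined the exact maximum. Nor have we determined it for symmetric pairs of odd order with $\mathcal B$ strictly SOC-positive.

## References

1. Abo, H., Seigal, A., Sturmfels, B.: Eigenconfigurations of tensors. Contemp. Math. **685**, 1–25 (2017)
2. Baillon, J.-B., Seeger, A.: New results on Pareto spectra. Linear Algebra Appl. **588**, 338–363 (2020)
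3. Busemann, H.: The Geometry of Geodesics. Academic Press, New York (1955)
4. Cartwright, D., Sturmfels, B.: The number of eigenvalues of a tensor. Linear Algebra Appl. **438**, 942–952 (2013)
5. Cheng, L., Zhang, X., Ni, G.: A semidefinite relaxation method for second-order cone tensor eigenvalue complementarity problems. J. Glob. Optim. **79** (2021)
6. Ding, W., Wei, Y.: Generalized tensor eigenvalue problems. SIAM J. Matrix Anal. Appl. **36**, 1073–1099 (2015)
7. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
8. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
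10. Fulton, W.: Intersection Theory, 2nd edn. Springer, Berlin (1998)
11. Gruber, P.M.: Convex and Discrete Geometry. Springer, Berlin (2007)
12. Hou, J., Ling, C., He, H.: A class of second-order cone eigenvalue complementarity problems for higher-order tensors. J. Oper. Res. Soc. China **5**, 45–64 (2017)
13. Kozhasov, K.: On fully real eigenconfigurations of tensors. SIAM J. Appl. Algebra Geom. **2**, 339–347 (2018)
14. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. **63**, 143–168 (2016)
15. Markwig, H., Markwig, T., Shustin, E.: Enumeration of complex and real surfaces via tropical geometry. arXiv:1503.08593
16. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
17. Seeger, A., Torki, M.: On eigenvalues induced by a cone constraint. Linear Algebra Appl. **372**, 181–206 (2003)
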